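# When is training with noise useful? The optimal temperature of multilayer perceptrons at weak output noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gibbs learning in two-layer perceptrons with non-overlapping receptive fields, a fixed number of hidden units, Gaussian inputs and a permutation-invariant Boolean output function. The teacher has output noise of temperature $T_t$, and the student is trained at temperature $T_s$. We ask which property of the Boolean function decides whether training errors are useful. We answer this when both temperatures are small, for almost every loading at which the noise-free machine generalizes. The property is $\kappa$, the smallest fractional certificate complexity of an internal representation. Let $q_0$ be the noise-free overlap and $\theta=\kappa(1-q_0)/q_0$. For $\theta>1$ the generalization error increases with $T_s$. For $\theta<1$ the best of the small student temperatures is positive, and $T_{\rm opt}/T_t\to1-\theta$ as $T_t\to0$. The same ratio separates a regime where almost all training errors correct corrupted answers from one where almost none do. Replica symmetry is proved, not assumed, in this range.

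## 1 Introduction and overview

### 1.1 Introduction and basic definitions

Schottky and Krey [1], continuing [2], studied how tree networks learn from a noisy teacher. For the simple perceptron their replica calculation showed that a positive student temperature pays only beyond a certain loading, which they located numerically (see also [3,4]). They attributed the benefit to error correction: in a survey of a system with ten couplings, students with a single training error had mostly rejected a corrupted answer. We ask *when the errors of a student are corrections, and how this and the optimal temperature depend on the Boolean function.*

The machine has $N=KM$ inputs, with $K$ fixed and $M\to\infty$. Its couplings $w=(w_1,\dots,w_K)$ are unit vectors of $\mathbb R^M$, with uniform probability measure $dw$. It answers
$$F_w(\xi)=B\big({\rm sgn}(w_1\cdot\xi_1),\dots,{\rm sgn}(w_K\cdot\xi_K)\big),$$
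where $B:\{\pm1\}^K\to\{\pm1\}$ is non-constant and permutation invariant.

The teacher $w^*$ has law $dw$. There are $p=\lfloor\alpha N\rfloor$ independent standard Gaussian inputs (they are binary in [1]). Each answer of the teacher is flipped independently with probability $f=1/(1+e^{1/T_t})$. If $E_j(w)$ counts the errors on the first $j$ noisy examples, the student is drawn from
$$\nu(dw)=Z_p^{-1}a^{E_p(w)}dw,\qquad Z_j=\int a^{E_j}dw,\qquad a=e^{-1/T_s}.$$

We study the limits, as $N\to\infty$, of three probabilities:

- the *generalization error* $\epsilon$, that student and noise-free teacher disagree on a new input;
- the rate of *corrections* $\epsilon_+$, that a given training answer is corrupted and the student contradicts it;
- the rate of *new errors* $\epsilon_-$, that it is uncorrupted and the student contradicts it.

The "genuine error" of [1] is then $f-\epsilon_++\epsilon_-$.

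Two numbers enter the result. The first is the noise-free overlap. Let $\Phi$ be the normal distribution function, $t$ a standard Gaussian vector in $\mathbb R^K$, and $\gamma(q)=\sqrt{q/(1-q)}$. Put
$$P_y(x)=\sum_{\sigma:B(\sigma)=y}\prod_k\Phi(\sigma_kx_k),\qquad \Psi(q)=\mathbb E\sum_{y=\pm1}(P_y\ln P_y)(\gamma(q)t),$$
$$\phi_\alpha(q)=\tfrac12[q+\ln(1-q)]+\alpha\Psi(q).$$
We call $\alpha$ *regular* if $\phi_\alpha$ has a unique maximizer $q_0$ on $[0,1)$, with $q_0>0$ and $\phi_\alpha''(q_0)<0$. Almost every $\alpha$ beyond the onset of generalization is regular (section 2.2).

The second number comes from query complexity [5]. A *fractional certificate* of $\sigma\in\{\pm1\}^K$ is a set of weights $v_k\ge0$ such that
$$\sum_{k:\sigma'_k\ne\sigma_k}v_k\ge1\quad\text{whenever }B(\sigma')\ne B(\sigma).$$
Let $\kappa$ be the minimum of $\sum_kv_k$ over all $\sigma$ and all their fractional certificates.

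**Theorem 1.** *Let $\alpha$ be regular and $\theta=\kappa(1-q_0)/q_0$. There is $T_0=T_0(B,\alpha)>0$ such that $\epsilon$ and $\epsilon_\pm$ exist for $0<T_s,T_t\le T_0$. In this range:*

*(a) If $\theta>1$, then $\epsilon$ is strictly increasing in $T_s$, and $\epsilon_+\le C(B,\alpha)f\epsilon_-$.*

*(b) If $\theta<1$, then $\epsilon$ attains its minimum over $T_s\in(0,T_0]$. As $T_t\to0$, every minimizer satisfies*
$$\frac{T_{\rm opt}}{T_t}\to1-\theta,\qquad \epsilon(T_s\to0)-\epsilon(T_{\rm opt})=f^{\,1/(1-\theta)+o(1)} .$$

*(c) Let $\theta<1$, $T_t\to0$ and $T_s/T_t\to\tau$. Then $\epsilon_+/(\epsilon_++\epsilon_-)$ tends to $1$ if $\tau<1-\theta$, and to $0$ if $\tau>1-\theta$.*

At weak noise, errors therefore become useful when $q_0$ passes $\kappa/(1+\kappa)$.

The number $\kappa$ is easy to compute. If $\sigma$ has $j$ positive votes, averaging shows that equal votes may be given equal weights. Hence $\kappa=\min_j[(K-j)/d_+(j)+j/d_-(j)]$, where $d_\pm(j)\le\infty$ is the distance up or down to the nearest vote count with the opposite output. For the machines of [1] this gives:

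| Machine | $\kappa$ | Critical overlap |
|---|---|---|
| perceptron, AND | $1$ | $1/2$ |
| committee | $2K/(K+1)$ | $2K/(3K+1)$ |
| K4_mcode2 | $5/2$ | $5/7$ |
| parity | $K$ | $K/(K+1)$ |

The student is neither Bayes-optimal nor described by a log-concave measure. Replica formulas have been proved for the Bayes-optimal case in [6] and, under a technical assumption, in [7]. Log-concave measures are treated in [8,9]. For non-convex single-layer models there are recent free-energy bounds [10] and a variational formula without teacher [11]. These results do not cover our student, and we know of no earlier formula, even a heuristic one, that relates the optimal temperature to certificates.

### 1.2 Overview

- Section 2 introduces the free energy and states that its saddle point is exact at weak noise (Theorem 2).
- Section 3 treats the noise-free machine by standard methods.
- Section 4 proves Theorem 2.
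- Section 5 deduces Theorem 1 and explains it intuitively.
- Section 6 contains the conclusions.

Throughout, "w.h.p." means with probability tending to one as $N\to\infty$ at fixed temperatures. The letter $\omega$ denotes positive quantities, independent of $N$, that vanish as $(f,a)\to(0,0)$ in any manner.

## 2 Basic theory

### 2.1 The free energy

Let $u=a/(1-a)$. For $q,\rho\in(0,1)^K$ put $x_k=\gamma(q_k)t_k$ and $x_k^*=\gamma(\rho_k)t_k$, and abbreviate $P_y=P_y(x)$, $P_y^*=P_y(x^*)$. Up to a constant, the replica-symmetric free energy of [1] is
$$\mathcal F=\frac1{2K}\sum_k\Big[\ln(1-q_k)+\frac{q_k(1-\rho_k)}{1-q_k}\Big]+\alpha\,\mathbb E\sum_y\big[f+(1-2f)P^*_y\big]\ln(u+P_y).$$
The student–teacher overlaps are $r_k=\sqrt{q_k\rho_k}$. The *base point* is $f=u=0$, $q_k=\rho_k=q_0$.

For two machines with overlaps $R_k=w_k\cdot w'_k$, the Fourier expansion of $B$ gives
$$\mathbb E_\xi F_wF_{w'}=\mathcal K(R)=\sum_S\hat B(S)^2\prod_{k\in S}\tfrac2\pi\arcsin R_k=\sum_{\mathbf n}c_{\mathbf n}R^{\mathbf n},\tag{1}$$
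with $c_{\mathbf n}\ge0$ and $\sum c_{\mathbf n}=1$.

**Theorem 2.** *Let $\alpha$ be regular and $T_s,T_t>0$ sufficiently small. Then $\mathcal F$ has exactly one stationary point near the base point, and its coordinates $q,\rho$ do not depend on $k$. At this point*
$$\epsilon=\frac{1-\mathcal K(r,\dots,r)}2,\quad \epsilon_+=fu\,\mathbb E\sum_y\frac{P^*_{-y}P_{-y}}{u+P_y},\quad \epsilon_-=(1-f)u\,\mathbb E\sum_y\frac{P^*_yP_{-y}}{u+P_y}.\tag{2}$$

### 2.2 Stability at zero noise

The corresponding properties of $\Phi$ give, for derivatives of any order $n$,
$$\partial_k^2P_y=-x_k\partial_kP_y,\qquad|\partial^nP_y|\le C_n(1+|x|)^nP_y.\tag{3}$$
Let $g$ and $H$ be the gradient and Hessian of $\ln(u+P_y(x))$. Then $H_{kk}=-g_k(x_k+g_k)$ and $|g|\le C(1+|x|)$. All higher derivatives are polynomially bounded, uniformly in $u\ge0$. So all $(q,\rho)$-derivatives of $\mathcal F$ are jointly continuous in $(q,\rho,f,u)$, including at $u=0$.

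Differentiation and Gaussian integration by parts give
$$\partial_{q_k}\mathbb EG(x)=\frac{\mathbb E[x_k\partial_kG]}{2q_k(1-q_k)},\qquad \mathbb E[x_k\,\partial_kP_y\,G]=q_k\,\mathbb E[\partial_kP_y\,\partial_kG].\tag{4}$$

In the rest of this subsection $f=u=0$, and $\langle\cdot\rangle=\mathbb E\sum_yP_y(\cdot)$. Apply $\langle x_lG\rangle=\gamma(q_l)^2\langle g_lG+\partial_lG\rangle$ to $G=g_kH_{kl}$, and use $\partial_lH_{kl}=-\partial_k[g_l(x_l+g_l)]$. The result is
$$\langle x_lg_kH_{kl}\rangle=q_l\big\langle H_{kl}^2-g_k(\delta_{kl}+H_{kl})g_l\big\rangle.\tag{5}$$
If $\Psi$ is extended to unequal $q_k$, then (4) and (5) yield
$$\partial_k\Psi=\frac{\langle g_k^2\rangle}{2(1-q_k)},\qquad\partial_k\partial_l\Psi=\frac{\langle H_{kl}^2\rangle}{2(1-q_k)(1-q_l)}.\tag{6}$$

On the diagonal, $\Psi$ is thus strictly increasing and convex, with values in $[-\ln2,0]$. The maximizer of $\phi_\alpha$ is unique wherever the convex function $\alpha\mapsto\max\phi_\alpha$ is differentiable. Degenerate positive maximizers occur only when $\alpha$ is a critical value of $q/[2(1-q)\Psi'(q)]$, and these form a null set. This proves the assertion about regular $\alpha$.

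At the base point define
$$U_{kl}=\alpha K\langle H_{kl}^2\rangle,\qquad U'_{kl}=\alpha K\langle g_k(\delta_{kl}+H_{kl})g_l\rangle,$$
and let $\lambda,\lambda'$ be their row sums.

**Lemma 3.** *The base point is stationary, and $\alpha K\langle g_k^2\rangle=-\alpha K\langle H_{kk}\rangle=q_0$. In the variables $\rho$ and $e=q-\rho$, the Hessian of $\mathcal F$ is block diagonal with blocks*
$$-\frac{I-U}{2K(1-q_0)^2}\qquad\text{and}\qquad\frac{I-U+U'}{4K(1-q_0)^2}.$$
*Both blocks are invertible. Moreover $\lambda<1$ and $\lambda'>0$.*

*Proof.* We have $\partial_q\mathcal F=0$ whenever $q=\rho$, which gives the block structure. On $q=\rho$,
$$\mathcal F=\frac1{2K}\sum_k[\rho_k+\ln(1-\rho_k)]+\alpha\Psi(\rho).$$
Hence (6), $\phi_\alpha'(q_0)=0$ and $\sum_y\partial_k^2P_y=0$ give the first sentence and the first block. The condition $\phi_\alpha''(q_0)<0$ means $\lambda<1$. Since $U$ is symmetric with non-negative entries, $I-U$ is positive definite.

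The second block is the entropy term minus a Fisher information:
$$\frac{\delta_{kl}}{2K(1-q_0)^2}-\frac{\alpha\langle x_kg_k\,x_lg_l\rangle}{4q_0^2(1-q_0)^2}.$$
By (4) and (5), $\alpha K\langle x_kg_kx_lg_l\rangle=q_0^2(I+U-U')_{kl}$, which gives the stated form.

Finally, $I+H$ is the covariance of $z\sim\mathcal N(x,I)$ conditioned on $B({\rm sgn}\,z)=y$. It is positive definite, so $U'\succeq0$ and $\lambda'>0$. ∎

### 2.3 Gaussian fields and Gaussian observations

Write $w\cdot\xi$ for the vector of the $K$ local fields.

**Lemma 4.** *Let $\mu$ be a sequence of probability measures on couplings, with mean $m$ and with covariance tending to zero in operator norm. Put $q_k=|m_k|^2$. Let $\psi(z)$ depend only on the signs of $z\in\mathbb R^K$. For $G=\psi$ and $G=z_k\psi$,*
$$\int G(w\cdot\xi)\,d\mu-\mathbb E_tG\big(m\cdot\xi+\sqrt{1-q}\,t\big)\to0\quad\text{in }L^2(\xi).$$
*If $\mu\le e^{CN}dw$, this also holds for the distribution $G=\partial_k\psi$.*

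*Proof.* Let $\mathcal K_G(R)=\mathbb EG(z)G(z')$ for standard Gaussian vectors with coordinatewise correlations $R$. The squared norm in question is
$$\iint\mathcal K_G(w\cdot w')\,d\mu\,d\mu-2\int\mathcal K_G(w\cdot m)\,d\mu+\mathcal K_G(q).$$
Both overlaps differ from $q$ by $o(1)$ in probability. In the first two cases $\mathcal K_G$ is continuous on $[-1,1]^K$.

In the third case it is a continuous function times $(1-R_k^2)^{-1/2}$. This factor is uniformly integrable, because $\mu\{1-(w_k\cdot v)^2\le s\}\le e^{C'N}s^{(M-1)/2}$ for $|v|\le1$. The same bound keeps $q_k$ away from one. ∎

Next, let $w$ have any law $\pi$ on couplings, and observe $Y(s)=sw+W(s)$ with $W$ a Brownian motion. The posterior is proportional to $e^{w\cdot Y(s)}\pi(dw)$. Its mean $m(s)$ is a martingale, and with its covariance $C(s)$ one has [12,13]
$$\frac d{ds}\mathbb E\ln\int e^{w\cdot Y-Ks/2}d\pi=\tfrac12\mathbb E|m|^2,\qquad\frac d{ds}\mathbb E|m|^2=\mathbb E\,{\rm tr}\,C^2.\tag{7}$$
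The mean relative entropy of the posterior with respect to $\pi$ is at most $Ks/2$.

## 3 Teacher and student without noise

Let $V_j$ be the set of couplings that agree with the teacher on the first $j$ inputs. Observe also the teacher up to time $s=hM$, and put
$$\mathcal Z_{j,h}=\int_{V_j}e^{w\cdot Y(hM)-hN/2}dw,\qquad\mathcal G(\alpha,h)=\max_q\big[\phi_\alpha(q)+qh/2\big].$$
Let $\mu_{j,h}$ be the posterior of the teacher and $b$ its mean. We follow the Hamilton–Jacobi method of [14].

**Proposition 5.** *If $j/N\to\alpha'>0$, then $N^{-1}\ln\mathcal Z_{j,h}\to\mathcal G(\alpha',h)$ in $L^2$. If also $h>0$ and the maximizer $Q(\alpha',h)$ is unique, then $\|{\rm Cov}\,\mu_{j,h}\|\to0$ and $|b_k|^2\to Q$ in probability.*

*Proof.* *Variance.* By rotation invariance we may fix $w^*$. Deleting one example changes $\ln\mathcal Z$ by minus the logarithm of the posterior probability of its answer, which has bounded second moment. The Efron–Stein and Gaussian Poincaré inequalities give ${\rm Var}\ln\mathcal Z=O(N)$. This remains true if the hidden units are observed for different times.

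*Overlaps.* The functions $N^{-1}\mathbb E\ln\mathcal Z$ are uniformly Lipschitz. They are convex in $h$ by (7), and convex in $j$ because conditioning reduces entropy. Let $\tilde{\mathcal G}$ be a subsequential limit. Take a point with $h>0$ where $Q=2\partial_h\tilde{\mathcal G}$ exists.

By (7) and permutation symmetry, $\mathbb E|b_k|^2\to Q$. Also $\limsup_N\mathbb E|b(h+\delta)-b(h)|^2\to0$ as $\delta\to0$. At some $h'\in[h,h+\delta]$ we have $\mathbb E\,{\rm tr}\,C^2\le K/(\delta M)$. The law of total covariance now shows that $\|{\rm Cov}\,\mu_{j,h}\|\to0$.

Prolong the observation of unit $k$ alone from $h$ to $h+\delta$. By Itô's formula, $\ln\mathcal Z$ changes by $\frac12\int|b_k|^2ds$ plus a martingale of variance $O(N)$. Meanwhile $b_k$ moves little in $L^2$, and the total change has variance $O(N)$. Therefore $|b_k|^2\to Q$ in probability.

*Identification.* By Lemma 4, a further example changes $\mathbb E\ln\mathcal Z$ by $\Psi(Q)+o(1)$. So $\partial_\alpha\tilde{\mathcal G}=\Psi(2\partial_h\tilde{\mathcal G})$ almost everywhere. Without examples $|b_k|^2\to h/(1+h)$, whence $\tilde{\mathcal G}(0,h)=\frac12[h-\ln(1+h)]$. The function $\mathcal G$ solves the same problem and is also convex in $h$.

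Both functions lie between their initial value minus $\alpha\ln2$ and their initial value. Comparing $1+h$ with $4^{\alpha+1}(1+h)$, convexity shows that twice their $h$-derivative is at most $1-c/(1+h)$ for bounded $\alpha$. Also $\Psi'(q)\le\ln2/(1-q)$.

Thus $D=|\tilde{\mathcal G}-\mathcal G|$ satisfies $\partial_\alpha D=v\,\partial_hD$, where $0\le v\le C(1+h)$ and $v$ is non-decreasing in $h$. Integration by parts shows that $\int_0^{h_1}D\,dh$ cannot increase with $\alpha$ when $1+h_1=Ae^{-C\alpha}$. Since $A$ is arbitrary, $D=0$. ∎

For regular $\alpha$, the maximizer $Q(\alpha',h)$ is unique and continuous near $(\alpha,0)$, where it equals $q_0$.

## 4 Different noise levels: replica symmetry is exact

### 4.1 The partition function

**Lemma 6.** *Let $j=\lfloor\alpha'N\rfloor$ with $0<\alpha'\le\alpha$. For every function $\chi\ge0$ of $w$ and the inputs,*
$$\mathbb E\Big[|V_j|^{-1}\int\chi\,a^{E_j}dw\Big]\le(1+a)^j\,\mathbb E\int\chi\,dw.\tag{8}$$
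*For small $f,a$, w.h.p. $|\ln Z_j-N\mathcal G(\alpha',0)|\le\omega N$, and $\nu\{E_p>\omega N\}$ is exponentially small.*

*Proof.* Given the inputs and the flips, a vector of clean answers has probability $|V_j|$. Summing over all such vectors gives (8). This volume cancellation is familiar from [15]. With Proposition 5 it gives the upper bound on $Z_j$.

For the lower bound we use a half-space estimate of the kind found in [8]. If $\mu\le e^{(\alpha+3)N}dw$, then w.h.p. two samples from $\mu$ have all overlaps below a fixed $\bar q\in(0,1)$. Slepian's inequality gives
$$\mathbb E\big(1-\mu\{w_k\cdot\xi_k>0\}\big)^n\le\mathbb E\,\Phi(\gamma(\bar q)t_1)^n+o(1)\le Cn^{-c}+o(1).$$
So the half-space has mass below $1/n$ with probability at most $C'n^{-c}+o(1)$. Now let $\mu\le e^{(\alpha+2)N}dw$, and condition successively on $K$ half-spaces. We find that $\min_y\mu\{F_w(\xi)=y\}<n^{-K}$ with probability at most $C''n^{-c}+o(1)$.

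Consequently, as long as $Z\ge e^{-(\alpha+2)N}$, a new input with an arbitrary answer lowers $\ln Z$ on average by at most a constant $C_1$ *independent of $a$*. It never lowers it by more than $1/T_s$.

Insert the uncorrupted examples first. They leave $Z\ge|V_j|\ge e^{-(\alpha+1)N}$ w.h.p. Then insert the corrupted ones. By Azuma's inequality for the stopped process, they cost at most $2C_1f\alpha N<N$ w.h.p. This proves the lower bound.

Finally, (8) with $2a$ in place of $a$ gives $\nu(2^{E_p})\le e^{\omega N}$ w.h.p., which implies the last claim. ∎

### 4.2 The student stays near the noise-free solution

Let $\Gamma$ be the group of sign changes of the hidden units that leave $B$ invariant. The measure $\nu$ is $\Gamma$-invariant.

**Proposition 7.** *Let $\delta>0$. For small $f,a$ there is a random vector $b$ such that w.h.p. all $|b_k|^2$ and $b_k\cdot w_k^*$ are within $\delta$ of $q_0$, and:*

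*(i) outside a set of $\nu$-mass $o(1)$, the vector $(w_k\cdot b_k)_k$ is within $\delta$ of $q_0\Gamma$, and all $|w_k\cdot(w_k^*-b_k)|\le\delta$;*

*(ii) every set $S$ with $\nu(S)\ge1/N$ has a barycentre $m_S$ with $|m_S|^2\le Kq_0+\delta$.*

*Proof of (i).* Let $p_0=\lfloor(\alpha-\eta)N\rfloor$ and let $b$ be the mean of $\mu_{p_0,h}$, for small $\eta,h>0$. Proposition 5 gives the claims about $b$ itself. We show that students with other overlaps predict the last $\eta N$ examples too badly to survive.

Put $R_k=w_k\cdot b_k$. Use (1) and project the tensors $w^{\otimes\mathbf n}$ on $b^{\otimes\mathbf n}$. For any two probability measures this gives
$$\mathbb E_\xi\big(\mu(F)-\mu'(F)\big)^2\ge\sum_{\mathbf n}c_{\mathbf n}\big(\mu(R^{\mathbf n})-\mu'(R^{\mathbf n})\big)^2.\tag{9}$$

The continuous function $\sum c_{\mathbf n}(R^{\mathbf n}-q_0^{|\mathbf n|})^2$ vanishes only on $q_0\Gamma$. Indeed, if $k\in S$ and $\hat B(S)\ne0$, the monomials $R_S=\prod_{l\in S}R_l$ and $R_SR_k^2$ both occur in (1). This forces $R_k^2=q_0^2$ and $R_S>0$, and every $k$ belongs to such an $S$.

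Cover the complement of the $\delta$-neighbourhood of $q_0\Gamma$ by finitely many small boxes $L$. For $j\ge p_0$, the measure $\mu_{j,h}$ is concentrated at $R_k=Q(\alpha-\eta,h)$, since the teacher is a sample from it. So there is $c=c(\delta)>0$ such that, for small $\eta,h$, (9) exceeds $2c$ w.h.p. for $\mu=\mu_{j,h}$ and every $\mu'$ supported in a box.

Let $Z_j(L)$ be the partition function restricted to $R\in L$, and $\mu'$ its Gibbs measure. The next example $(\xi,y)$ multiplies $Z_j(L)$ by $a+(1-a)\mu'\{F_w(\xi)=y\}$. Condition on $Y(hM)$ and on the first $j$ inputs, clean answers and flips. The teacher then has law $\mu_{j,h}$.

Write the cross-entropy as entropy plus relative entropy. Lemma 4 and Pinsker's inequality bound the conditional mean increment of $\ln Z_j(L)$ by $\Psi(Q(j/N,h))-c+\omega$. The error tends to zero in $L^1$, uniformly in $p_0\le j<p$. The increments are bounded, so for small $\eta,h$, w.h.p.
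$$\ln Z_p(L)\le\ln Z_{p_0}+\eta N\big[\Psi(q_0)-\tfrac34c+\omega\big].$$
On the other hand, Lemma 6 gives
$$\ln Z_p\ge\ln Z_{p_0}+\eta N\big[\Psi(q_0)-\tfrac14c\big]-\omega N.$$
Hence $\nu(L)\to0$ once $\omega\ll c\eta$.

Let $b'$ be the mean of $\mu_{p,h}$. Student and teacher are independent given all observations, so $w_k\cdot(w^*_k-b'_k)\to0$. Moreover $|b'_k-b_k|^2\to Q(\alpha,h)-Q(\alpha-\eta,h)$, which is small. This completes (i).

*Proof of (ii).* We treat the student as if it were a teacher. Let $n(w,w')$ count the training inputs on which two machines disagree. For small $h,a_0>0$ put
$$\Lambda(w)=\mathbb E_W\ln\int a_0^{\,n(w,w')}\,e^{w'\cdot(hMw+W(hM))-hN/2}\,dw'.$$
The cancellation behind (8), applied conditionally on $Y$, and Jensen's inequality give $\mathbb E\Lambda\le\mathbb E\ln\mathcal Z_{p,h}+p\ln(1+a_0)$. One input changes $\Lambda$ by at most $\ln(1/a_0)$. So for each fixed $w$ the bound
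$$\Lambda(w)\le N[\mathcal G(\alpha,h)+2\alpha a_0]\tag{10}$$
fails with probability at most $e^{-c(a_0)N}$.

By (8) and the lower bound on $Z_p$, w.h.p. (10) holds outside a set of exponentially small $\nu$-mass, provided $f,a$ are small. Remove this set and $\{E_p>\omega N\}$ from $S$. This changes $m_S$ by $o(1)$.

For $w\in S$ and $a\le a_0$ we have $a_0^{n(w,w')}\ge a_0^{\omega N}a^{E_p(w')}$. Restrict $w'$ to $S$, average over $w\sim\nu(\cdot\,|S)$, and apply (7) with $\pi=\nu(\cdot\,|S)$:
$$N[\mathcal G(\alpha,h)+2\alpha a_0]\ge\ln Z_p+\ln\nu(S)-\omega N\ln(1/a_0)+\tfrac12hM|m_S|^2 .$$
Since $\mathcal G(\alpha,h)-\mathcal G(\alpha,0)\le hQ(\alpha,h)/2$, claim (ii) follows by choosing first $h$, then $a_0$, then $f,a$. ∎

### 4.3 Proof of Theorem 2

Existence, local uniqueness and symmetry of the stationary point follow from Lemma 3 and the implicit function theorem. We identify the overlaps by removing one example, as in the cavity method [8,16]. Constants multiplying $\delta$ below do not depend on $f$ or $a$.

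**Step 1: fixing the signs.** Let $\ell(w)\in[0,1]$ be a Lipschitz function of the teacher overlaps. Let it equal $0$ if all of them exceed $q_0/2$, and $1$ if one is negative. Put $\nu^+\propto N^{-\ell}\nu$. By Proposition 7(i), bounded $\Gamma$-invariant observables have the same limits under $\nu^+$ and $\nu$.

Suppose all $w_k\cdot b_k\ge q_0-\delta$ on a set $S$ with $\nu(S)\ge1/N$. Then Proposition 7(ii) gives $|m_S-b|^2\le(3K+1)\delta$. After renaming $\delta$, we obtain
$$\sup_{|v|=1}\nu^+\{v\cdot(w-b)>\delta\}\to0\quad\text{in probability}.\tag{11}$$

**Step 2: states.** As in [13], observe independent samples from $\nu^+$ up to a time $s$. Call the observations $Y^l$, the posteriors $\nu^l$, and their means $m^l$, for $l=1,2,3$.

Let $s_N\to\infty$ slowly. By (7) we may choose $s\le s_N$ so that $\|{\rm Cov}\,\nu^l\|\to0$. The relative entropy of $\nu^l$ is $O(s_N)$. By the entropy inequality, (11) therefore passes to $\nu^l$, and $|m^l-b|\le2\delta$ w.h.p.

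Put $m^0=w^*$, $q_k^l=|m_k^l|^2$ and $r_k^l=m_k^l\cdot w_k^*$. Let $\mathsf R$ be the array of all $m_k^l\cdot m_k^j$ with $l,j\le2$. We shall prove that $d=m^1-m^2$ tends to zero.

**Step 3: the cavity equations.** Let $\psi_i(w\cdot\xi^i)\in\{a,1\}$ be the Gibbs factor of example $i$, and let $\nu_i^l$ be $\nu^l$ without this factor. Integration by parts on the $k$th sphere gives, for every $|v|\le1$,
$$(M-1)\,v\cdot m_k^l=\sum_{i\le p}(v\cdot\xi^i_k)\,\frac{\nu^l_i(\partial_k\psi_i)}{\nu^l_i(\psi_i)}+O(|Y^l|+\ln N).\tag{12}$$
Take $v=m_k^j$. Multiply by a bounded continuous function $\zeta(\mathsf R)$, and average over the event $|Y^1|,|Y^2|\le N$, which holds w.h.p. By symmetry, the sum may be replaced by $p$ times its last term.

Write $(\xi,y)$ and $\psi$ for the last example, and use primes for measures without it. Let $\mathbb E'$ refer to the law in which the $Y^l$ are generated from $\nu^{+\prime}$. Under this law, $\xi$ and its flip are independent of the rest. The true law has the density
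$$\Theta=\frac{\nu^{1\prime}(\psi)\,\nu^{2\prime}(\psi)}{\nu^{+\prime}(\psi)^2}\in[a^2,a^{-2}]$$
with respect to it.

The measures $\nu^l$ and $\nu^{l\prime}$ have mutually bounded densities. So the latter also have vanishing covariance, and their means differ from $m^l$ by $o(1)$. From now on $m^l$ and $\mathsf R$ refer to these means. Define, for $l=1,2$,
$$x_k^l=\frac{m_k^l\cdot\xi_k}{\sqrt{1-q_k^l}},\qquad\hat g_k^l=\frac{g_k(x^l)}{\sqrt{1-q_k^l}},\qquad z_k^l=\sqrt{1-q_k^l}\,\big(x_k^l+g_k(x^l)\big),$$
and put $z_k^0=w_k^*\cdot\xi_k$.

Lemma 4 applies, because the densities are at most $e^{C(a)N}$. It replaces the ratio in (12) by $\hat g_k^l$, and the factor $v\cdot\xi_k=\nu^{j\prime}(z_k\psi)/\nu^{j\prime}(\psi)$ by $z^j_k$ for $j=1,2$. Both replacements hold in $L^2$. Therefore
$$\mathbb E'\big[\zeta(\mathsf R)\,\Theta\,\Xi_k^{lj}\big]\to0,\qquad\Xi_k^{lj}=m_k^l\cdot m_k^j-\alpha K\,\hat g_k^l\,z_k^j.\tag{13}$$

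**Step 4: the weight $\Theta$ is close to one.** The denominator $\nu^{+\prime}(\psi)$ is the average of $\nu^{3\prime}(\psi)$ over $Y^3$. Lemma 4 replaces each $\nu^{l\prime}(\psi)$ by $(1-a)(u+P_y(x^l))$, with $x^3$ defined like $x^1$. Up to $o(1)$ we may assume $|m^3-m^l|\le5\delta$. By (3),
$$\Big|\ln\frac{u+P_y(x^l)}{u+P_y(x^3)}\Big|\le C(1+|x^l|+|x^3|)\,|x^l-x^3|,$$
where $x^l-x^3$ is Gaussian with variance $O(\delta^2)$. Jensen's inequality gives $\|\Theta-1\|_2\le C\delta+o(1)$. Here and below, $\|\cdot\|_2$ and $\mathbb E_\xi$ refer to the last example alone.

Pass to a subsequential limit law of $\mathsf R$. Since $\zeta$ is arbitrary, (13) shows that almost surely
$$|\mathbb E_\xi\Xi|\le C\delta\,\|\Xi\|_2\tag{14}$$
for each fixed linear combination $\Xi$ of the $\Xi_k^{lj}$.

**Step 5: the two states coincide.** Put $S_k^0=\mathbb E_\xi\Xi_k^{10}$ and $S_k^1=\mathbb E_\xi\Xi_k^{11}$, regarded as functions of $(q,r)=(q^1,r^1)$. Omitting the index $k$, write $x=\gamma(\sqrt\rho\,z^0+\sqrt{1-\rho}\,z')$, with $\gamma=\gamma(q)$ and $z'$ an independent standard Gaussian. Using $H_{kk}=-g_k(x_k+g_k)$, we get
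$$\alpha K\,\mathbb E_\xi[gz^0]=\sqrt{1-q}\,(r-S^0),\qquad\alpha K\,\mathbb E_\xi[gz']=\gamma\sqrt{1-\rho}\,(S^1-q).$$
Differentiating $\mathcal F$ therefore gives
$$2K\partial_q\mathcal F=\frac{\gamma^2(1-\rho)S^1-rS^0}{q(1-q)},\qquad2K\partial_\rho\mathcal F=-\gamma^2S^1-\frac r\rho S^0.\tag{15}$$
This linear relation is invertible. By Lemma 3, the map $(q,r)\mapsto(S^0,S^1)$ is bi-Lipschitz near the base point, uniformly for small $f,u$.

Apply (14) to $\Xi_k^{10}-\Xi_k^{20}$ and $\Xi_k^{11}-\Xi_k^{22}$, whose norms are $O(|d|)$. It follows that $|q^1-q^2|+|r^1-r^2|\le C\delta|d|$. Since $|d|\le4\delta$, the projection of $d_k$ on the span of $w_k^*$ and $m_k^2$ is $O(\delta|d|)$.

Let $d_k^\perp$ be the remainder and $\Delta_k=d_k^\perp\cdot\xi_k$. These variables are independent of each other and of $(x^2,y)$. Up to errors $O(\delta|d|)$ in $L^2$,
$$\hat g^1-\hat g^2=\frac{H(x^2)\Delta}{1-q_0},\qquad z^1-z^2=(I+H(x^2))\Delta.$$
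Now consider
$$\Xi=\Xi_k^{11}-\Xi_k^{12}-\Xi_k^{21}+\Xi_k^{22}=|d_k|^2-\alpha K(\hat g_k^1-\hat g_k^2)(z_k^1-z_k^2).$$
Its norm is $O(|d|^2)$. By Lemma 3, its mean is
$$\frac{|d_k|^2-\sum_lU_{kl}|d_l|^2}{1-q_0}+O(\delta+\omega)|d|^2.$$
Summing (14) over $k$ gives $(1-\lambda)|d|^2\le C(\delta+\omega)|d|^2$. Choose $\delta$ small, and then $f,a$ small. This forces $d=0$.

**Step 6: conclusion.** It follows that $\|{\rm Cov}\,\nu^+\|\to0$ and $\Theta\to1$. By (13) and (15), the limiting overlaps form the stationary point of $\mathcal F$. Equation (1) gives $\epsilon$. By Lemma 4, the student contradicts the last answer $y$ with limiting probability $uP_{-y}/(u+P_y)$, which gives $\epsilon_\pm$. ∎

## 5 Optimization of the student temperature

### 5.1 Improbable answers and certificates

We may now use scalar $q,\rho$. We have $\partial_u\mathcal F=\alpha[fJ_++(1-2f)J_-]$, where
$$J_+=\mathbb E\sum_y\frac1{u+P_y},\qquad J_-=\mathbb E\sum_y\frac{P_y^*}{u+P_y}.$$

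**Lemma 8.** *Let $(u,q,\rho)\to(0,q_0,q_0)$.*

*(i) $J_-\to2$. Moreover $\partial_qJ_-\to\beta$ and $\partial_\rho J_-\to-\beta$ for some $\beta>0$.*

*(ii) If $\theta>1$, then $J_+$ and $\partial_qJ_+$ stay bounded. If $\theta<1$, both equal $u^{\theta-1+o(1)}$.*

*Proof.* (i) By (3), $P_y^*/P_y\le\exp[C|q-\rho|(1+|t|^2)]$, so dominated convergence applies to $J_-$ and its derivatives. At $u=0$ and $q=\rho$ we have $J_-\equiv2$. There (4) gives
$$\partial_qJ_-=-\partial_q\mathbb E\sum_y\ln P_y=\frac{\mathbb E\sum_y|\nabla\ln P_y|^2}{2(1-q)}>0.$$

(ii) Let $D_y(x)$ be the squared distance from $x$ to the orthants on which $B=y$. The tail bounds for $\Phi$ give
$$c(1+|x|)^{-K}e^{-D_y(x)/2}\le P_y(x)\le2^Ke^{-D_y(x)/2}.$$
Write $x_k=\sigma_k\sqrt{v_k}$. Then $D_{B(\sigma)}(x)=0$, while $D_{-B(\sigma)}(x)\ge1$ holds exactly when $v$ is a fractional certificate of $\sigma$. Thus
$$\max_{x\ne0,\;y}D_y(x)/|x|^2=1/\kappa.\tag{16}$$
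It follows that $\mathbb E[(1+|x|)^2P_y^{-s}]$ stays bounded for each $0<s<\theta$. By (4) and (3),
$$\partial_qJ_+=\frac1{1-q}\,\mathbb E\sum_y\frac{|\nabla P_y|^2}{(u+P_y)^3}\le C\,\mathbb E\sum_y\frac{(1+|x|)^2}{u+P_y}.$$
Since $(u+P_y)^{-1}\le u^{s-1}P_y^{-s}$ for $0\le s\le1$, all the upper bounds follow.

Let $\theta<1$. By (16), choose $\bar x,y$ with $D_y(\bar x)=1$ and $|\bar x|^2=\kappa$. On the unit ball around $(1+\sqrt{2\ln(1/u)})\,\bar x$ we have $P_y\le2^Ku$. This ball has probability $u^{\theta+o(1)}$. So $G=(u+P_y)^{-1/2}$ satisfies $\mathbb EG^2\ge u^{\theta-1+o(1)}$, which is the lower bound for $J_+$.

Finally, take $\theta/2<s<\min(\theta,1/2)$. Then $(\mathbb EG)^2\le Cu^{2s-1}=o(\mathbb EG^2)$. The Gaussian Poincaré inequality yields
$$\partial_qJ_+\ge c\,\mathbb E|\nabla G|^2\ge c'\,{\rm Var}\,G\ge u^{\theta-1+o(1)}.\qquad∎$$

### 5.2 Proof of Theorem 1

By Lemma 3, the quadratic part of $\mathcal F$ at the base point is $-\frac12A_0(\rho-q_0)^2+\frac12A_1e^2$, with
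$$A_0=\frac{1-\lambda}{2(1-q_0)^2},\qquad2A_1=\frac{1-\lambda+\lambda'}{2(1-q_0)^2}>A_0>0.$$
At that point $dr=d\rho+\frac12de$. Differentiating the stationarity conditions with respect to $u>0$ gives
$$\frac1\alpha\frac{dr}{du}=c_1f\,\partial_qJ_++(1-2f)\big(c_1\partial_qJ_-+c_2\partial_\rho J_-\big),$$
where, as $(f,u)\to0$,
$$c_1\to\frac1{A_0}-\frac1{2A_1}>0,\qquad c_2\to\frac1{A_0}.$$
By Lemma 8(i),
$$\frac1\alpha\frac{dr}{du}=c_1f\,\partial_qJ_+-\frac{\beta}{2A_1}+o(1).\tag{17}$$
The first term is a gain and the second a loss, for every Boolean function. By (1) and (2), $d\epsilon/dr$ is negative and bounded away from zero near $q_0$.

**The generalization error.** If $\theta>1$, then (17) is negative for all small $f,u$. This proves the monotonicity in (a).

If $\theta<1$, the gain is $fu^{\theta-1+o(1)}$. It dominates as $u\to0$ at fixed small $f$, so the minimum of $\epsilon$ is attained at a positive temperature.

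Now fix $\eta>0$ and let $f\to0$. Then (17) is positive for $u\le f^{1/(1-\theta)+\eta}$. It is negative from $u=f^{1/(1-\theta)-\eta}$ up to $T_s=T_0$; for $u$ bounded away from zero the gain is simply $O(f)$. Hence $u_{\rm opt}=f^{1/(1-\theta)+o(1)}$, which means $T_{\rm opt}/T_t\to1-\theta$.

Integrating (17) up to $u_{\rm opt}$ bounds the improvement from above. Integrating it up to $f^{1/(1-\theta)+\eta}$ bounds it from below. As $\eta\to0$, both bounds have the exponent $1+\theta/(1-\theta)=1/(1-\theta)$. This proves (b).

**The training errors.** In (2), dominated convergence gives $\epsilon_-/u\to1$. Since $1-P_y^*-P_y\le P^*_{-y}P_{-y}\le1$, we also have $\epsilon_+=fu\,(J_+-O(1))$. So $\epsilon_+/\epsilon_-=O(f)$ for $\theta>1$, which completes (a). For $\theta<1$,
$$\frac{\epsilon_+}{\epsilon_-}=fu^{\theta-1+o(1)}=\exp\Big[\frac{1-\theta-T_s/T_t+o(1)}{T_s}\Big],$$
which proves (c). ∎

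For the simple perceptron $-1<H<0$, so $\lambda<q$ at every stationary point and every $\alpha>0$ is regular. The threshold $q_0=1/2$ corresponds to
$$\alpha=\Big[2\int\frac{\Phi'(x)^3\,dx}{\Phi(x)\Phi(-x)}\Big]^{-1}\approx1.04 .$$

### 5.3 Why certificates appear: an intuitive picture

Suppose the other examples give an answer the probability $P_y$. The student then rejects it with probability about $u/(u+P_y)$ when $P_y$ is small. A clean answer occurs with probability about $P_y$, which cancels the denominator. New errors therefore have rate $u$.

A corrupted answer carries no such factor, and it is rejected once $P_y$ falls below $u$. For the students to be that sure, every change of the hidden units that would reverse the output must oppose large local fields. The squared fields must thus form a multiple of a fractional certificate. The cheapest certificate occurs with probability about $u^\theta$.

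For $\theta<1$, corrections therefore have rate about $fu^\theta$. Theorem 1 says that the student should be heated until the new errors catch up with them.

## 6 Conclusions

At weak output noise and regular loading, the usefulness of training errors is decided by the noise-free overlap and one combinatorial number of the Boolean function. This number is different from the order index of [1,2]: committee and AND machines both have order index one, but for $K\ge3$ their critical overlaps differ.

The error-correction picture of [1] is exact for $\theta<1$ and $T_s/T_t<1-\theta$, where almost every training error is a correction. It fails for $\theta>1$, where almost none is. The optimal ratio $1-\theta$ depends on both loading and architecture. This does not conflict with the ratio of about $0.6$ found in [1], which refers to $\alpha\to\infty$ at fixed $T_t$.

We have not treated the borderline $\theta=1$, the phase with $q_0=0$, binary inputs, input noise, or temperatures above $T_0$. In particular, $T_{\rm opt}$ is proved optimal only among $T_s\le T_0$.
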